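\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}

\begin{document}

\title{Attainable Rates for Vector-valued Ornstein--Uhlenbeck Processes with Mixing Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The stationary solution of $dU_t=-\Theta U_t\,dt+dG_t$ is observed on $[0,T]$. The matrix $\Theta$ is positive definite, and $G$ is a Gaussian noise of known law with stationary increments and independent components. The Riccati estimator of Voutilainen, Viitasaari, Ilmonen, Torres and Tudor has been analysed under two hypotheses on the cross-covariance $\gamma$ of $U$: it vanishes at infinity (for consistency), or it has a square integrable monotone envelope (for the rate $\sqrt T$). We determine how far any estimator can go beyond this. For each monotone envelope $h$ tending to zero no faster than $t^{-1/2}$, we characterise the rates that can be attained, at Lebesgue almost every $\Theta$, for all such noises with $\Vert\gamma\Vert=O(h)$. The rate $\sqrt T$ is among them if and only if
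\[
\int^\infty \frac{h(t)}{t\,\log t\,\log\log\log t}\,dt<\infty .
\]
If one assumes only $\gamma(t)\to0$, they are exactly the rates that are $O(T^{1/2-\varepsilon})$ for some $\varepsilon>0$. The lower bounds hold along a sequence of horizons and apply to every estimator.
\end{abstract}

\section{Introduction}

This article is about the precision with which the matrix $\Theta$ in the Langevin equation
\begin{equation}\label{eq:langevin}
dU_t=-\Theta U_t\,dt+dG_t,\qquad t\in\R,
\end{equation}
can be recovered from a path of the stationary solution on $[0,T]$. Throughout, $\Theta$ is symmetric and positive definite, and $G$ is a Gaussian process with stationary increments and independent components.

Voutilainen, Viitasaari, Ilmonen, Torres and Tudor \cite{VVITT} estimate $\Theta$ by solving an algebraic Riccati equation built from the empirical cross-covariance. Apart from positivity of the Riccati coefficients, their Gaussian results ask only for pointwise bounds on the cross-covariance $\gamma$. The estimator is consistent if $\gamma(t)\to0$. It has rate $\sqrt T$ if $\gamma$ and $\gamma'$ are dominated by a non-increasing, locally integrable function $h$ that is square integrable at infinity. This leaves two questions. What rate can be had when nothing more than $\gamma(t)\to0$ is assumed? And which envelopes $h$ permit the rate $\sqrt T$?

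For ordinary empirical covariances, square integrability is a real barrier. The scalar ergodic estimator of Sottinen and Viitasaari \cite{SV} has asymptotic variance proportional to $T^{-2}\int_0^T\!\int_0^T\gamma(t-u)^2\,dt\,du$; see \cite{DEV} for related bounds. For fractional noise with $H>3/4$, the rate of such estimators drops to $T^{2-2H}$ \cite{HNZ}. Likelihood methods pass this barrier in the fractional and mixed fractional models \cite{KLB,LNT,CK}, and for Gaussian time series with a suitable spectral density \cite{TYZ}. However, a covariance that is not square integrable need not have a spectral density at all. We know of no published result that gives the optimal rate from a pointwise envelope alone.

We answer both questions by a single criterion, Theorem \ref{thm:main}. For an envelope $h$ that decays no faster than $t^{-1/2}$ and a rate $l$, it decides whether $l$ can be attained for every noise with $\Vert\gamma\Vert=O(h)$. The estimator may use the law of the noise, and the rate is required at Lebesgue almost every $\Theta$. The threshold turns out to be very far from square integrability. Decay of order $(\log\log t)^{-a}$ with $a>1$ always permits the rate $\sqrt T$. With $a=1$, for each $K$ there is a noise for which even $\sqrt T/(\log T)^K$ is impossible. Yet $\gamma(t)\to0$, however slowly, permits $T^{1/2-\varepsilon}$ for every $\varepsilon>0$. The positive results hold outside an explicit algebraic set of matrices. They hold at every $\Theta$ if the components of $G$ have the same law, and in particular in dimension one.

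The reason for these slow scales is that a path of length $T$ can resolve details of the spectrum that are exponentially small in $T$. A bad noise must therefore have a spectral measure that is extremely clustered, and decay of its Fourier transform limits the clustering. Thin sets carrying measures with vanishing Fourier transform have a long history; see \cite{Korner,PR}. Our construction uses two standard devices of that subject: random atoms, and averaging of measures whose Fourier errors occur in different ranges. In the other direction, Dirichlet's approximation theorem gives a logarithmic lower bound on the size of such sets (cf.\ \cite[Proposition 5.2]{IKMRY}). We need a quantitative version, and obtain it by adapting the closed-walk count used for Abelian Cayley graphs \cite{AR,FMT}. The passage from local mass bounds to polynomials is in the spirit of Cartan's lemma and of \cite[Chapter 4]{ST}. Our estimator averages over orthogonal, spectrally concentrated filters, as in the multitaper method \cite{Thomson}, and then matches second moments, as in \cite{SV}.

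Section \ref{sec:main} contains the statements, with the estimator in Subsection \ref{sub:estimator} and particular envelopes in Subsection \ref{sub:applications}. The proofs are collected in Section \ref{sec:proofs}.

\section{Attainable rates under a covariance envelope}\label{sec:main}

Fix $n\ge1$. Let $\cP$ be the open cone of symmetric positive definite $n\times n$ matrices, equipped with Lebesgue measure. We write $\Vert\cdot\Vert$ for the Euclidean and operator norms, and $\Vert\cdot\Vert_F$ for the Frobenius norm. Also, $\sinc x=(\sin x)/x$ and $\hat\mu(t)=\int e^{i\lambda t}\mu(d\lambda)$. Positive constants $c$ and $C$ may change from line to line.

By a \emph{noise} we mean a centred Gaussian process $G=(G_t)_{t\in\R}$ in $\R^n$ with $G_0=0$, continuous paths, stationary increments and independent components, which is not identically zero. For $\Theta\in\cP$, the stationary solution of \eqref{eq:langevin} is $U^\Theta_t=\int_{-\infty}^te^{-\Theta(t-u)}dG_u$; see \cite{VVITT}. Put $\gamma_\Theta(t)=\E[U^\Theta_t(U^\Theta_0)^\top]$. An \emph{estimator} $\hat\Theta_T$ is a measurable function of $(U^\Theta_t)_{0\le t\le T}$, which may depend on the law of $G$.

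We describe a noise through $V=U^I$, the solution for the identity matrix. Its components are independent and stationary, with finite symmetric spectral measures $\mu_1,\dots,\mu_n$. Subtracting the equations for $U^\Theta$ and $V$ gives
\[
U^\Theta_t-V_t=(I-\Theta)\int_0^\infty e^{-\Theta u}V_{t-u}\,du
=(I-\Theta)\int_0^\infty e^{-u}U^\Theta_{t-u}\,du .
\]
Thus $U^\Theta$ arises from $V$ through the transfer function
\begin{equation}\label{eq:transfer}
\Phi_\Theta(\lambda)=(1+i\lambda)(\Theta+i\lambda I)^{-1}.
\end{equation}
Since both kernels decay exponentially, any $\Theta,\Theta'\in\cP$ satisfy
\begin{equation}\label{eq:compare}
\Vert\gamma_{\Theta'}(t)\Vert\le C\sup_{u\ge t/2}\Vert\gamma_\Theta(u)\Vert+Ce^{-ct},\qquad t\ge0 .
\end{equation}
We call $G$ \emph{mixing} if $\gamma_\Theta(t)\to0$ for one, and hence every, $\Theta$.

\begin{defi}
An \emph{envelope} is a non-increasing function $h:[0,\infty)\to(0,\infty)$ with $h(t)\to0$ and $\inf_{t\ge0}(1+t)^{1/2}h(t)>0$. The class $\cN(h)$ consists of the noises such that $\Vert\gamma_\Theta(t)\Vert=O(h(t))$ for every $\Theta\in\cP$.
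\end{defi}

\begin{defi}
A \emph{rate} is a positive function $l(T)$ that tends to infinity. It is \emph{attainable} for the noise $G$ if there is an estimator such that, for almost every $\Theta\in\cP$, the error $l(T)\Vert\hat\Theta_T-\Theta\Vert$ is bounded in probability as $T\to\infty$.
\end{defi}

We measure the shortfall of $l$ from the parametric rate by
\[
s(T)=\max\{1,\;T/l(T)^2\}.
\]

\begin{theorem}\label{thm:main}
Let $h$ be an envelope. A rate $l$ is attainable for every $G\in\cN(h)$ if and only if $l(T)=O(\sqrt T)$ and
\begin{equation}\label{eq:criterion}
\lim_{A\to\infty}\ \limsup_{T\to\infty}\ \int_A^{\log T}\frac{h(\exp e^u)}{\log\big(u\,s(T)\big)}\,du=0 .
\end{equation}
\end{theorem}

Sufficiency follows from Theorem \ref{thm:upper} below. Necessity follows from the next result, in which the failure occurs at almost every parameter.

\begin{theorem}\label{thm:lower}
Let $h$ be an envelope and $l$ a rate. Suppose that $l(T)\neq O(\sqrt T)$ or that \eqref{eq:criterion} fails. Then there are a noise $G\in\cN(h)$ with identically distributed components and horizons $T_r\to\infty$ with the following property. For every estimator and almost every $\Theta\in\cP$,
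\begin{equation}\label{eq:failure}
\liminf_{r\to\infty}\p_\Theta\big(l(T_r)\Vert\hat\Theta_{T_r}-\Theta\Vert\le M\big)=0\quad\text{for all }M>0 .
\end{equation}
\end{theorem}

\begin{rem}
As in \cite{VVITT}, the observed process is the stationary solution. Theorem \ref{thm:lower} makes no claim about a solution started from a fixed point.
\end{rem}

\subsection{On the construction of the estimator}\label{sub:estimator}

Let $G$ be mixing and put $\mu=\mu_1+\dots+\mu_n$. After multiplying the observations by a known constant, we may assume $\mu(\R)=1$. Since $\hat\mu(t)\to0$, the measure $\mu$ has no atoms. We say that the components are \emph{locally comparable} if there is an interval of positive $\mu$-measure on which $\mu_j\ge c\mu$ for all $j$. This is the case whenever they have the same law.

Choose disjoint compact intervals $W_1,\dots,W_{n^2}\subset(0,\infty)$ such that each $W_r$ has an interior point $\lambda_r$ in the support of $\mu$. If the components are locally comparable, choose them so that $\mu_j\ge c\mu$ on every $W_r$. Put
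\[
b_r(\lambda)=3\sinc^2\big(a(\lambda-\lambda_r)\big)+3\sinc^2\big(a(\lambda+\lambda_r)\big),
\]
where $a$ is fixed so large that, for every $r$,
\begin{equation}\label{eq:bump}
b_r(\lambda)\le(1+\lambda^2)^{-1}\quad\text{whenever }|\lambda|\notin W_r .
\end{equation}
Let $K=\lfloor T/(4a)\rfloor$. For $N\le K/4$, consider the functions
\begin{equation}\label{eq:filters}
f(\lambda)=e^{i\lambda T/2}P(\lambda^2)\,b_r(\lambda)^K,\qquad P\text{ a real polynomial of degree}<N .
\end{equation}
The function $P(\lambda^2)b_r(\lambda)^K$ is real, even, integrable and of exponential type at most $T/2$. By the Paley--Wiener theorem, $f(\lambda)=\int_0^Te^{i\lambda t}\varphi(t)\,dt$ for a real continuous $\varphi$. Let $N=N(T)$ be the largest integer not exceeding $K/4$ such that, for all $r$ and all $f$ in \eqref{eq:filters},
\begin{equation}\label{eq:concentration}
\int_{W_r}|f|^2d\mu\ge\frac14\int_\R|f|^2d\mu .
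\end{equation}
For each $r$, take a basis $f_{r,1},\dots,f_{r,N}$ of the real space \eqref{eq:filters} that is orthonormal in $L^2(\mu)$. Let $\varphi_{r,k}$ be the corresponding kernels, and set
\[
\xi_{r,k}=\int_0^T\varphi_{r,k}(t)U_t\,dt,\qquad
\hat\Psi_T=\frac1N\sum_{r=1}^{n^2}\sum_{k=1}^N\xi_{r,k}\xi_{r,k}^\top,\qquad
\Psi_T(\Theta)=\E_\Theta\hat\Psi_T .
\]

\begin{defi}\label{def:estimator}
Fix an enumeration of the rational matrices in $\cP$. The estimator $\hat\Theta_T$ is the first of them at which the function $\Theta'\mapsto\Vert\hat\Psi_T-\Psi_T(\Theta')\Vert_F$ is within $1/T$ of its infimum over $\cP$. If $N=0$, we put $\hat\Theta_T=I$.
\end{defi}

This estimator does not depend on $h$ or $l$. Call $\Theta\in\cP$ \emph{generic} if its eigenvalues are distinct and none of its eigenvectors has a zero coordinate. With $e_1,\dots,e_n$ the standard basis, the other matrices are the zeros of the non-trivial polynomial $\prod_j\det[e_j,\Theta e_j,\dots,\Theta^{n-1}e_j]$. They therefore form a null set.

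\begin{theorem}\label{thm:upper}
Let $G\in\cN(h)$, and let $l(T)=O(\sqrt T)$ be a rate satisfying \eqref{eq:criterion}. Then the estimator of Definition \ref{def:estimator} satisfies
\[
\limsup_{T\to\infty}\ l(T)^2\,\E_\Theta\min\big\{1,\Vert\hat\Theta_T-\Theta\Vert^2\big\}<\infty
\]
for every generic $\Theta$. If the components are locally comparable, this holds for every $\Theta\in\cP$.
\end{theorem}

\begin{rem}
The Riccati estimator needs $\mathrm{cov}(G_t)$ at a single time, and it comes with a limit law. Our estimator uses the whole variance function, and we prove only its rate.
\end{rem}

\subsection{Application to particular envelopes}\label{sub:applications}

The first two corollaries answer the questions of the introduction.

\begin{cor}\label{cor:root}
Let $h$ be an envelope. The rate $\sqrt T$ is attainable for every $G\in\cN(h)$ if and only if
\[
\int^\infty\frac{h(t)}{t\,\log t\,\log\log\log t}\,dt<\infty .
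\]
\end{cor}

\begin{cor}\label{cor:mixing}
A rate $l$ is attainable for every mixing noise if and only if $l(T)=O(T^{1/2-\varepsilon})$ for some $\varepsilon>0$.
\end{cor}

The transition between these two statements takes place on the following scale.

\begin{cor}\label{cor:loglog}
Let $h(t)=(\log\log(t+e^e))^{-a}$ with $a>0$, and let $l(T)=O(\sqrt T)$ be a rate. Then $l$ is attainable for every $G\in\cN(h)$
\begin{itemize}
\item[(1)] always, when $a>1$;
\item[(2)] if and only if $\log s(T)/\log\log T\to\infty$, when $a=1$;
\item[(3)] if and only if $\log s(T)/(\log T)^{1-a}\to\infty$, when $a<1$.
\end{itemize}
\end{cor}

\section{Proofs}\label{sec:proofs}

The lower bound is proved in Subsection \ref{sub:lower}. Subsection \ref{sub:measure} studies measures whose Fourier transform has a given envelope, and Subsection \ref{sub:upper} applies the outcome to the estimator. The corollaries are derived in Subsection \ref{sub:corollaries}.

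\subsection{Proof of Theorem \ref{thm:lower}}\label{sub:lower}

Put $w(\lambda)=(1+\lambda^2)^{-1}$ and $\nu_0(d\lambda)=\pi^{-1}w(\lambda)\,d\lambda$. Then $\hat\nu_0(t)=e^{-|t|}$, so $\nu_0$ corresponds to Brownian noise. Let $\cE_T$ be the complex span of the functions $\lambda\mapsto e^{i\lambda t}$ with $|t|\le T$. For a probability measure $\nu$, set
\[
Q_\nu(f)=\int|f|^2d\nu,\qquad R_\nu(f)=\int|f|^2w\,d\nu .
\]
Let $\varepsilon_i(\nu,T)\in[0,1]$ be the infimum of those $\varepsilon\ge0$ for which $R_\nu\le\varepsilon Q_\nu$ on some subspace of $\cE_T$ of codimension less than $i$. The quantity
\[
\cI_T(\nu)=\sum_{i\ge1}\varepsilon_i(\nu,T)^2
\]
will play the role of the Fisher information.

\begin{lemma}\label{lem:information}
Let $G$ be a noise with $\mu_1=\dots=\mu_n=\nu$, where $\nu$ is a probability measure without atoms. If $T_r\to\infty$ and $\cI_{T_r}(\nu)=o(l(T_r)^2)$, then every estimator satisfies \eqref{eq:failure} for almost every $\Theta$.
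\end{lemma}

\begin{proof}
Let $P^T_\Theta$ be the law of the observation. We first show that
\begin{equation}\label{eq:KL}
\mathrm{KL}\big(P^T_{\Theta+\tau I}\,\big|\,P^T_\Theta\big)\le C\tau^2\,\cI_T(\nu),\qquad 0\le\tau\le c,
\end{equation}
uniformly in $T$ and in $\Theta$ from a compact subset of $\cP$.

The law of $G$ is invariant under orthogonal maps, so we may take $\Theta$ diagonal. The divergence is then a sum over coordinates, and it suffices to treat $n=1$ and $\Theta=\theta$. The divergence is also the supremum of the divergences of the finite-dimensional marginals. Fix distinct times $t_k\in[0,T]$. By \eqref{eq:transfer}, the covariance matrix at these times is the matrix of the positive definite form
\[
Q^\theta(f)=\int|f|^2\,\frac{1+\lambda^2}{\theta^2+\lambda^2}\,d\nu
\]
on the span of the functions $e^{i\lambda t_k}$. We have $Q^\theta\ge cQ_\nu$ and $0\le Q^\theta-Q^{\theta+\tau}\le C\tau R_\nu$. Let $y_1\ge y_2\ge\dots\ge0$ be the eigenvalues of $Q^\theta-Q^{\theta+\tau}$ relative to $Q^\theta$. The min-max principle gives $y_i\le C\tau\varepsilon_i(\nu,T)$, which is at most $1/2$ for small $\tau$. The divergence of the marginals equals $\frac12\sum_i(-y_i-\log(1-y_i))\le\frac12\sum_iy_i^2$. This proves \eqref{eq:KL}.

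We now average over the parameter, as in Le Cam's treatment of superefficiency. Fix $M>0$, an integer $q$, and compact sets $\cK,\cK'\subset\cP$ with $\cK$ in the interior of $\cK'$. Let $\pi_r(\Theta)$ be the probability in \eqref{eq:failure}, and put $\tau_r=3M/l(T_r)$. The balls of radius $M/l(T_r)$ around the points $\Theta+j\tau_rI$ are disjoint. Hence \eqref{eq:KL} and Pinsker's inequality give
\[
\sum_{j=0}^{q-1}\pi_r(\Theta+j\tau_rI)\le1+o(1)\quad\text{uniformly on }\cK' .
\]
Integration over $\cK'$ yields $\limsup_r\int_{\cK}\pi_r\le\mathrm{vol}(\cK')/q$. As $q$ is arbitrary, Fatou's lemma gives $\liminf_r\pi_r=0$ almost everywhere on $\cK$. It remains to take a countable union over $\cK$ and over integers $M$.
\end{proof}

We use the following form of the Logvinenko--Sereda theorem, due to Kovrijkine \cite[Theorem 1]{Kovrijkine}. Suppose that the Fourier transform of $g\in L^2(\R)$ is supported in an interval of length $b$, and that $E$ meets every interval of length $a$ in measure at least $\beta a$. Then $\Vert g\Vert_{L^2(\R)}\le(C/\beta)^{C(ab+1)}\Vert g\Vert_{L^2(E)}$, with $C$ absolute.

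\begin{lemma}\label{lem:growth}
Let $m,T\ge1$, and let $\nu$ be a probability measure with $\nu\ge\nu_0$ on $\{|\lambda|>m\}$. There are absolute constants $C$ and $C_1$ such that every $f\in\cE_T$ satisfies
\begin{align}
|f(x+iy)|&\le e^{CT(m+|y|)}(1+x^2)R_\nu(f)^{1/2},&&x,y\in\R,\label{eq:growth1}\\
|f(z)|&\le e^{C_1T\rho}\,Q_\nu(f)^{1/2},&&\rho\ge m,\ |z|\le4\rho .\label{eq:growth2}
\end{align}
Moreover, with $\Lambda=(C_1+1)Tm$,
\begin{equation}\label{eq:tail}
\sum_{i\ge\Lambda+1}\varepsilon_i(\nu,T)^2\le CT/m^3 .
\end{equation}
In particular, $\cI_T(\nu_0)\le CT$.
\end{lemma}

\begin{proof}
The function $g(\lambda)=f(\lambda)\sinc^2(\lambda-x)$ lies in $L^2$, and its Fourier transform is supported in $[-T-2,T+2]$. Since $\sinc^2(\lambda-x)\le2w(\lambda-x)\le4(1+x^2)w(\lambda)$, we have
\[
\int_{|\lambda|>m}|g|^2d\lambda\le16\pi(1+x^2)^2R_\nu(f).
\]
Kovrijkine's theorem with $a=4m$ and $\beta=1/2$ gives $\Vert g\Vert_{L^2}\le e^{CTm}(1+x^2)R_\nu(f)^{1/2}$. By Fourier inversion, $|g(x+iy)|\le\sqrt{T+2}\,e^{(T+2)|y|}\Vert g\Vert_{L^2}$. As $|\sinc(iy)|\ge1$, we obtain \eqref{eq:growth1}, and \eqref{eq:growth2} follows from it.

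For an integer $i\ge\Lambda$, put $\rho=im/\Lambda\ge m$. Suppose that $Q_\nu(f)=1$ and that $f$ vanishes to order at least $i$ at the origin. By \eqref{eq:growth2} and the Schwarz lemma,
\[
|f|\le4^{-i}e^{C_1T\rho}\le e^{-T\rho}\le1/\rho\quad\text{on }[-\rho,\rho].
\]
Outside this interval $w\le\rho^{-2}$. Hence $R_\nu(f)\le2\rho^{-2}$, which shows that $\varepsilon_{i+1}\le2(\Lambda/(im))^2$. Summing the squares gives \eqref{eq:tail}. The last claim is the case $m=1$.
\end{proof}

Call a symmetric probability measure \emph{admissible} if it has a density of bounded variation and coincides with $\nu_0$ outside a bounded interval. For two measures of equal mass whose difference has compact support, let $\dist(\nu,\nu')$ be the supremum of $|\int F\,d(\nu-\nu')|$ over real $1$-Lipschitz functions $F$. The next lemma is one step of our construction. It moves the low-frequency mass into very narrow clusters, of $k$ different widths.

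\begin{lemma}\label{lem:thinning}
Let $\nu$ be admissible and equal to $\nu_0$ outside $[-m,m]$, where $m\ge1$. Let $L_0\ge m^{12}$, let $L_j\ge4L_{j-1}$ for $j=1,\dots,k$, and let $p_1,\dots,p_k\ge0$ have sum one. Then there is an admissible measure $\nu'$ with the following properties.
\begin{itemize}
\item[(1)] For all $t\ge0$, with the convention $\max\emptyset=0$,
\[
|\hat\nu'(t)-\hat\nu(t)|\le C\max\{p_j:L_j\ge\log(2+2t)\}+o(1)(1+t)^{-1/2}.
\]
\item[(2)] We have $\dist(\nu,\nu')=o(1)$. For each fixed $S\ge1$, the inequalities $R_{\nu'}\le(1+o(1))R_\nu$ and $Q_{\nu'}\ge(1-o(1))Q_\nu$ hold on $\cE_S$.
\item[(3)] If $T\ge L_k$, then $\cI_T(\nu')\le CT(m\eta+m^{-3})$, where $\eta=\sum_{j=1}^kL_{j-1}/L_j$.
\end{itemize}
Here $C$ is absolute. For fixed $\nu$ and $S$, the terms $o(1)$ tend to zero as $L_0\to\infty$, uniformly in all the other parameters.
\end{lemma}

\begin{proof}
Let $\sigma$ be the restriction of $\nu$ to $[-m,m]$. Fix $j$ and put $q=q_j=\lceil L_{j-1}\rceil$. Draw $x_1,\dots,x_q$ independently from $\sigma/\sigma(\R)$, and let $\sigma_j$ place mass $\sigma(\R)/(2q)$ at each of $\pm x_1,\dots,\pm x_q$.

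By Hoeffding's inequality, the probability that
\[
|\hat\sigma_j-\hat\sigma|(v/q^2)>\sqrt{2\log(8(v+1)^2)/q}\quad\text{for some integer }v\ge0
\]
is at most $\sum_{v\ge0}(2v+2)^{-2}<1/2$. Both transforms are $m$-Lipschitz, and $m\le q$. Furthermore, $\dist$ is the $L^1$ distance between distribution functions, so $\E\dist(\sigma_j,\sigma)\le m/\sqrt q$. By Markov's inequality, we can therefore fix the points so that
\begin{equation}\label{eq:sample}
|\hat\sigma_j(t)-\hat\sigma(t)|\le C\sqrt{\frac{\log(q_j(2+t))}{q_j}}\quad(t\ge0),\qquad
\dist(\sigma_j,\sigma)\le\frac{2m}{\sqrt{q_j}} .
\end{equation}
Let $\omega_j$ be the uniform distribution on $[-d_j,d_j]$, where $d_j=e^{-L_j/4}$. Define
\[
\nu'=\nu-\sigma+\sum_{j=1}^kp_j\,\sigma_j*\omega_j .
\]
This measure is admissible, and $\nu'\ge\nu_0$ on $\{|\lambda|>m\}$.

\medskip\noindent\textbf{Item (1).} We have
\[
\hat\nu'-\hat\nu=\sum_jp_j(\hat\sigma_j-\hat\sigma)\hat\omega_j+\sum_jp_j\,\hat\sigma\,(\hat\omega_j-1).
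\]
Bounded variation gives $|\hat\sigma(t)|\le C_\nu/(1+t)$, uniformly in $m$. Also $|\hat\omega_j(t)-1|\le(2d_jt)^{1/2}$. So the second sum is $o(1)(1+t)^{-1/2}$.

In the first sum, consider the indices with $L_j<\log(2+2t)$. They occur only if $t>e^{L_0}/2-1$, and they satisfy $|\hat\omega_j(t)|\le1/(d_jt)\le(2+2t)^{1/4}/t$. Their total contribution is again $o(1)(1+t)^{-1/2}$.

If there are other indices, let $j_*$ be the smallest. Its term is at most $2p_{j_*}$. For $j>j_*$ we have $q_j\ge4^{j-1-j_*}\log(2+t)$. Since also $q_j\ge4^{j-1}$, the Fourier bounds in \eqref{eq:sample} have a bounded sum over $j>j_*$. This proves (1).

\medskip\noindent\textbf{Item (2).} By \eqref{eq:sample}, $\dist(\nu,\nu')\le2mL_0^{-1/2}+e^{-L_0/4}$. As $m\le L_0^{1/12}$, it follows that $m^4\dist(\nu,\nu')=o(1)$. Apply \eqref{eq:growth1} to $\nu$, with a fixed radius outside which $\nu=\nu_0$. Together with Cauchy's estimate, it gives
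\[
|f|+|f'|\le C_{\nu,S}\,m^2R_\nu(f)^{1/2}\quad\text{on }[-m-1,m+1],\qquad f\in\cE_S .
\]
This interval carries $\nu'-\nu$, and on it the functions $|f|^2$ and $|f|^2w$ have Lipschitz constants at most $C_{\nu,S}\,m^4R_\nu(f)$. Thus both forms change by at most $o(1)R_\nu(f)$. Since $R_\nu\le Q_\nu$, this proves (2).

\medskip\noindent\textbf{Item (3).} Apply Lemma \ref{lem:growth} to $\nu'$, and note that $\Lambda\ge T\ge L_k$. Consider the functions $f\in\cE_T$ that, for each $j$, vanish to order at least $\lceil4\Lambda/L_j\rceil$ at every atom of $\sigma_j$. They form a subspace of codimension
\[
D\le\sum_j4L_{j-1}\cdot5\Lambda/L_j=20\Lambda\eta .
\]
Let $f$ be such a function with $Q_{\nu'}(f)=1$. Use \eqref{eq:growth2} and the Schwarz lemma in the unit disc around each atom. On the support of $\sigma_j*\omega_j$ we get
\[
|f|\le d_j^{\,4\Lambda/L_j}e^{C_1Tm}=e^{-Tm}\le1/m .
\]
The remaining part $\nu-\sigma$ of $\nu'$ lives where $w\le m^{-2}$. Hence $\varepsilon_i(\nu',T)\le2m^{-2}$ for $i>D$. By \eqref{eq:tail}, $\cI_T(\nu')\le D+4(\Lambda+1)m^{-4}+CTm^{-3}$, which is (3).
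\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $l(T)\ne O(\sqrt T)$, take $\nu=\nu_0$ and use Lemmas \ref{lem:information} and \ref{lem:growth}. Suppose therefore that \eqref{eq:criterion} fails. The upper limit in \eqref{eq:criterion} is non-increasing in $A$. So there is $c_*>0$ such that, for every $A\ge3$, the integral exceeds $c_*$ for some arbitrarily large values of $T$.

Starting from $\nu_0$ and $T_0=1$, we construct admissible measures $\nu_r$ and horizons $T_r\ge T_{r-1}+1$. They will satisfy $\dist(\nu_r,\nu_{r-1})\le2^{-r}$ and, with $C$ independent of $r$,
\begin{gather}
|\hat\nu_r(t)-\hat\nu_{r-1}(t)|\le\big(2^{-r}+C\,\mathbf 1\{e^{T_{r-1}}<t\le e^{T_r}\}\big)h(2t),\qquad t\ge0,\label{eq:step1}\\
R_{\nu_r}\le(1+2^{-r})R_{\nu_{r-1}},\quad Q_{\nu_{r-1}}\le(1+2^{-r})Q_{\nu_r}\quad\text{on }\cE_{T_{r-1}},\label{eq:step2}\\
\cI_{T_r}(\nu_r)\le C\,l(T_r)^2/r .\label{eq:step3}
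\end{gather}

Given $\nu_{r-1}$, fix $m_0\ge r$ such that $\nu_{r-1}=\nu_0$ outside $[-m_0,m_0]$. Take $A\ge\max\{3,\,m_0^2+1,\,12\log m_0\}$, large enough for the requirements below. Then choose $T=T_r\ge T_{r-1}+1$ for which the integral in \eqref{eq:criterion} exceeds $c_*$. With $s=s(T)$, put
\[
m=m_0s,\qquad u_0=A+12\log s,\qquad u_{j+1}=u_j+2\log(su_j),\qquad L_j=e^{u_j}.
\]
Then $L_0\ge m^{12}$ and $L_{j+1}/L_j=s^2u_j^2\ge4$.

The integrand in \eqref{eq:criterion} is non-increasing. Its integral over $[A,u_0]$ is at most $12h(\exp e^A)$, and its integral over $[u_j,u_{j+1}]$ is at most $2h(e^{L_j})$. For large $A$, the interval $[A,u_1]$ thus contributes at most $c_*/2$. Consequently the last index $k$ with $L_k\le T$ satisfies $k\ge1$ and
\[
Z:=\sum_{j=1}^kh(e^{L_j})\ge c_*/4 .
\]
Let $\nu_r$ be the measure that Lemma \ref{lem:thinning} produces from $\nu_{r-1}$, with the weights $p_j=h(e^{L_j})/Z$.

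Since $L_0\ge e^A$, item (2) gives \eqref{eq:step2} and the bound on the distance when $A$ is large. It also gives \eqref{eq:step1} for $t\le e^{T_{r-1}}$, because $|\hat\nu_r(t)-\hat\nu_{r-1}(t)|\le t\dist(\nu_r,\nu_{r-1})$. For larger $t$ we use item (1). The maximum there is at most $4h(2t)/c_*$, and it vanishes for $t>e^T$. The remainder is at most $2^{-r}h(2t)$ for large $A$, by the definition of an envelope. Finally, $u_j\ge A+j$ implies $\eta\le s^{-2}(A-1)^{-1}$. So item (3) gives
\[
\cI_T(\nu_r)\le CT\Big(\frac{m_0}{s(A-1)}+\frac1{(m_0s)^3}\Big)\le\frac{CT}{rs}\le\frac{C\,l(T)^2}{r}.
\]
This completes the induction.

The distances are summable, so $\hat\nu_r$ converges locally uniformly, and $\nu_r$ converges weakly to a symmetric probability measure $\nu$. Testing against the Lipschitz function $(1+|\lambda|)^{1/2}$ shows that $\int|\lambda|^{1/2}d\nu<\infty$. Hence $1-\hat\nu(t)\le C|t|^{1/2}$, and the centred stationary Gaussian process with spectral measure $\nu$ has a continuous version. Let $V$ consist of $n$ independent copies of it, and put
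\[
G_t=V_t-V_0+\int_0^tV_u\,du .
\]
Then $G$ is a noise with $U^I=V$. Summing \eqref{eq:step1} gives $|\hat\nu(t)|\le e^{-t}+Ch(2t)$. Thus $\nu$ has no atoms, and $G\in\cN(h)$ by \eqref{eq:compare}.

Functions in $\cE_{T_r}$ are bounded and continuous. So \eqref{eq:step2} passes to the limit and gives $R_\nu\le eR_{\nu_r}$ and $Q_{\nu_r}\le eQ_\nu$ on $\cE_{T_r}$. By \eqref{eq:step3}, $\cI_{T_r}(\nu)\le e^4\cI_{T_r}(\nu_r)=o(l(T_r)^2)$. Lemma \ref{lem:information} now gives \eqref{eq:failure}.
\end{proof}

\subsection{The spectral measure at small scales}\label{sub:measure}

In this subsection and the next, the hypotheses of Theorem \ref{thm:upper} are in force and $\mu(\R)=1$. For $j\ge0$, put
\[
\delta_j=\exp(-2^j),\qquad g_j(\lambda)=2^j\mu\big((\lambda-\delta_j,\lambda+\delta_j)\big).
\]
The sum of the $g_j$ is a discrete version of the logarithmic potential of $\mu$. For $j\ge1$, put
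\[
H_j=j^{-2}+\sup\{|\hat\mu(t)|:t\ge\exp(2^{j-2})\}.
\]
This sequence decreases to zero. Since $\hat\mu=\tr\gamma_I$, we have $H_j\le j^{-2}+Ch(\exp2^{j-2})$.

\begin{lemma}\label{lem:thin}
For all large $j$ and all $x\in[1,2^j]$, every union $E$ of at most $x2^j$ intervals of length at most $4\delta_j$ satisfies $\mu(E)\le36H_jx^{2/3}$.
\end{lemma}

\begin{proof}
Write $L=2^j$, $\delta=4\delta_j$ and $k=\lceil Lx^{-1/3}/100\rceil$. Replace $E$ by $E\cup(-E)$, and partition this set into $q\le2xL$ cells of diameter at most $\delta$. We may assume $p=\mu(E)>0$. The probability measure $\sigma=\mu|_E/p$ is symmetric, so $\hat\sigma$ is real.

Let $Y$ have the triangular density on $[-1/(k\delta),1/(k\delta)]$. This density is bounded by $k\delta$. The characteristic function $F(\lambda)=\sinc^2(\lambda/(2k\delta))$ of $Y$ is non-negative, and it is at least $1/2$ for $|\lambda|\le k\delta$. Put
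\[
M=\E\,\hat\sigma(Y)^{2k}=\int F\,d\sigma^{*2k}.
\]
For a sample of size $k$ from $\sigma$, record how many points fall in each cell. The number of possible records is
\[
\binom{q+k-1}{k}\le\big(e(1+q/k)\big)^k\le B:=(600x^{4/3})^k .
\]
By the Cauchy--Schwarz inequality, two independent samples have the same record with probability at least $1/B$. In that case their sums differ by at most $k\delta$. The difference of the sums has law $\sigma^{*2k}$, so $M\ge1/(2B)$.

On the other hand, $\mu\ge p\sigma$ and $F\ge0$. Splitting according to whether $|Y|\ge e^{L/4}$, and using H\"older's inequality, we get
\[
pM\le\int F\,d\big(\sigma^{*(2k-1)}*\mu\big)=\E\big[\hat\sigma(Y)^{2k-1}\hat\mu(Y)\big]\le H_jM^{1-1/(2k)}+2k\delta e^{L/4}.
\]
Hence $p\le H_j(2B)^{1/(2k)}+4Bk\delta e^{L/4}$. The first term is at most $35H_jx^{2/3}$. For large $j$ we have $k\le Lx^{-1/3}/50$. Since $x^{-1/3}\log(600x^{4/3})\le8$, this gives $B\le e^{L/4}$. The second term is therefore at most $16Le^{-L/2}\le j^{-2}\le H_j$.
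\end{proof}

\begin{lemma}\label{lem:level}
For all large $j$,
\[
\mu(g_j>H_j)\le CH_j\qquad\text{and}\qquad\int\min\{g_j,H_j\}\,d\mu\le CH_j^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $H_j^{3/2}\le y\le H_j$ and $x=(72H_j/y)^3$. For large $j$ we have $1\le x\le(72j)^3\le2^j$. Suppose that $\{g_j>y\}$ contains $\lfloor x2^j\rfloor$ points at mutual distance at least $2\delta_j$. Their $\delta_j$-neighbourhoods are disjoint and have total mass greater than $xy/2=36H_jx^{2/3}$. This contradicts Lemma \ref{lem:thin}.

A maximal $2\delta_j$-separated subset of $\{g_j>y\}$ therefore has fewer than $x2^j$ points. The $2\delta_j$-neighbourhoods of these points cover the set, so Lemma \ref{lem:thin} gives
\[
\mu(g_j>y)\le36H_jx^{2/3}=CH_j^3/y^2 .
\]
The first claim is the case $y=H_j$. The second follows by integrating over $y\in[0,H_j]$, using the bound $1$ for $y<H_j^{3/2}$.
\end{proof}

From now on, $s=s(T)$ and $J=\lceil\log_2T\rceil$. The next proof explains the denominator in \eqref{eq:criterion}: one large value of $g_j$ forces $g_i>H_i$ on a run of about $\log(js)$ consecutive levels.

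\begin{prop}\label{prop:potential}
For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $T$,
\[
\mu\Big(\sum_{j=0}^Jg_j>C_\varepsilon s\Big)\le\varepsilon .
\]
\end{prop}

\begin{proof}
Compare $H_j/\log(js)$ with the part of the integral in \eqref{eq:criterion} over $[(j-3)\log2,(j-2)\log2]$. This shows that
\begin{equation}\label{eq:discrete}
\lim_{j_1\to\infty}\ \limsup_{T\to\infty}\ \sum_{j=j_1}^J\frac{H_j}{\log(js)}=0 .
\end{equation}
In particular, the sum over $2\le j\le J$ stays bounded as $T\to\infty$. Its terms decrease in $j$. Hence, for large $T$,
\begin{equation}\label{eq:Hbound}
H_j\le C\,\frac{\log(js)}{j}\le C_2\,s^{1/8}j^{-7/8},\qquad 2\le j\le J .
\end{equation}

Take $j_1\ge(2C_2)^4$ so large that Lemma \ref{lem:level} applies to all $j\ge j_1$. Let $E_0$ be the set of points at which $g_j>(s/j)^{1/2}$ for some $j\in[2j_1,J]$. Fix such a point and such a $j$, and put $\rho=\lfloor\frac18\log_2(js)\rfloor$. From $g_j\le2^j$ we get $js\le j^24^j\le16^j$, so $\rho\le j/2$. For $j-\rho\le i\le j$, the bound \eqref{eq:Hbound} gives
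\[
g_i\ge2^{-\rho}g_j>s^{3/8}j^{-5/8}\ge H_i .
\]
It follows that
\[
\sum_{i=j_1}^J\frac{\mathbf 1\{g_i>H_i\}}{\log(is)}\ge\frac{\rho+1}{\log(js)}\ge\frac18\quad\text{on }E_0 .
\]
By Markov's inequality, Lemma \ref{lem:level} and \eqref{eq:discrete}, we can fix $j_1$ so that $\mu(E_0)\le\varepsilon/2$ for all large $T$.

Outside $E_0$ we have
\[
\sum_{j=0}^Jg_j\le4^{j_1}+\sum_{j=2j_1}^J\Big(\min\{g_j,H_j\}+(s/j)^{1/2}\,\mathbf 1\{g_j>H_j\}\Big).
\]
By Lemma \ref{lem:level} and \eqref{eq:Hbound}, the integral of the right-hand side is at most
\[
4^{j_1}+C\sum_{j\ge1}\big(s^{3/16}j^{-21/16}+s^{5/8}j^{-11/8}\big)\le4^{j_1}+Cs .
\]
Another application of Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:polynomial}
Let $I_0$ be a bounded interval with $p=\mu(I_0)>0$. There are constants $c$ and $C$ such that, for large $T$ and integers $1\le d\le cT/s$, every polynomial $P$ of degree at most $d$ satisfies
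\[
|P(y)|^2\le e^{Cds}(1+y^2)^d\int_{I_0}|P|^2d\mu,\qquad y\in\R .
\]
\end{lemma}

\begin{proof}
Put $M=C_{p/2}\,s$ and $E=\{\lambda\in I_0:\sum_{j\le J}g_j(\lambda)\le M\}$. Proposition \ref{prop:potential} gives $\mu(E)\ge p/2$. For every real $x$,
\begin{equation}\label{eq:maximum}
\sum_{j=0}^J2^j\mu\big(\lambda\in E:|\lambda-x|<\delta_j/2\big)\le M .
\end{equation}
Indeed, pick a point $\lambda'$ in the smallest non-empty set in this sum, if there is one. The $j$th set is contained in $(\lambda'-\delta_j,\lambda'+\delta_j)$, so the sum is at most $\sum_{j\le J}g_j(\lambda')$.

We may assume $P\ne0$. Let $x_v$ be the real parts of its zeros $z_v$, counted with multiplicity, and set
\[
\Pi(\lambda)=\sum_v\sum_{j=0}^J2^j\,\mathbf 1\{|\lambda-x_v|<\delta_j/2\}.
\]
By \eqref{eq:maximum}, $\int_E\Pi\,d\mu\le dM$. So $\Pi\le4dM/p$ on a set $E'\subset E$ with $\mu(E')\ge p/4$. If $c$ is small, then $4dM/p<2^J$. Thus, for $\lambda\in E'$ and each $v$, there is a first index $j_v\le J$ with $|\lambda-x_v|\ge\delta_{j_v}/2$. Since $2^{j_v}=1+\sum_{j<j_v}2^j$, we obtain
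\[
\prod_v\max\{1,|\lambda-x_v|^{-1}\}\le\prod_v2\exp(2^{j_v})\le(2e)^de^{\Pi(\lambda)}\le e^{Cds}.
\]
Moreover, $|y-z_v|\le|\lambda-z_v|\,(1+|y-\lambda|)\max\{1,|\lambda-x_v|^{-1}\}$. As $I_0$ is bounded, this gives $|P(y)|^2\le e^{Cds}(1+y^2)^d|P(\lambda)|^2$ for $\lambda\in E'$. Integration over $E'$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sub:upper}

We first count the filters. We then show that their second moments separate the parameters.

\begin{lemma}\label{lem:count}
For large $T$, we have $N(T)\ge c\,l(T)^2$.
\end{lemma}

\begin{proof}
Fix $r$. Since $b_r(\lambda_r)\ge3$, there is a bounded open interval $I_0$ around $\lambda_r$ on which $b_r\ge e$. It has positive $\mu$-measure. Let $N=\lfloor c_0T/s\rfloor$ with $c_0$ small, so that in particular $N\le K/4$. Take $f$ as in \eqref{eq:filters}, and apply Lemma \ref{lem:polynomial} with $d=2N$ to $P(\lambda^2)$. For $|y|\notin W_r$, the bound \eqref{eq:bump} gives
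\[
|f(y)|^2\le e^{2CNs}(1+y^2)^{2N-2K}e^{-2K}\int_{I_0}|f|^2d\mu\le e^{-K}\int_\R|f|^2d\mu ,
\]
provided $c_0$ is small enough. So at least half of the mass of $|f|^2\mu$ lies in $W_r\cup(-W_r)$. By symmetry, \eqref{eq:concentration} holds. Hence $N(T)\ge\lfloor c_0T/s\rfloor$. Finally, $T/s=\min\{T,l(T)^2\}\ge c\,l(T)^2$, because $l(T)=O(\sqrt T)$.
\end{proof}

\begin{lemma}\label{lem:separation}
Suppose that $\Theta$ is generic or that the components are locally comparable. There is $c>0$, independent of $T$, such that whenever $N(T)\ge1$,
\[
\Vert\Psi_T(\Theta')-\Psi_T(\Theta)\Vert_F\ge c\min\{1,\Vert\Theta'-\Theta\Vert_F\}\quad\text{for all }\Theta'\in\cP .
\]
\end{lemma}

\begin{proof}
Put $\Delta=\Theta'-\Theta$, $v_j=\Phi_\Theta e_j$, $v_j'=\Phi_{\Theta'}e_j$ and $\kappa=N^{-1}\sum_{r,k}|f_{r,k}|^2$. The spectral representation gives
\[
\Psi_T(\Theta)=\sum_{j=1}^n\int\kappa\,v_jv_j^*\,d\mu_j .
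\]
By \eqref{eq:transfer}, $(\Theta+i\lambda I)v_j=(\Theta'+i\lambda I)v_j'$. This identity can be rearranged in two ways:
\[
(\Theta'+i\lambda I)(v_j-v_j')=\Delta v_j,\qquad
(\Theta+\Theta'+2i\lambda I)(v_j-v_j')=\Delta(v_j+v_j').
\]
Multiply the second equation by $(v_j-v_j')^*$, take real parts and integrate. For arbitrary $\Theta,\Theta'\in\cP$, we find
\begin{equation}\label{eq:monotone}
\tr\big[\Delta(\Psi_T(\Theta)-\Psi_T(\Theta'))\big]=\sum_j\int\kappa\,(v_j-v_j')^*(\Theta+\Theta')(v_j-v_j')\,d\mu_j\ge0 .
\end{equation}

Suppose first that $\Vert\Delta\Vert_F\le1$. The first equation gives $\Vert v_j-v_j'\Vert\ge c\Vert\Delta v_j\Vert$ on the bounded intervals $W_r$. So the expression \eqref{eq:monotone} is at least $c\Sigma$, where
\[
\Sigma=\sum_j\sum_r\int_{W_r}\kappa\,\Vert\Delta v_j\Vert^2d\mu_j .
\]
We claim that $\Sigma\ge c\Vert\Delta\Vert_F^2$. Note that $\int_{W_r}\kappa\,d\mu\ge1/4$ by \eqref{eq:concentration}. If the components are locally comparable, then $\Sigma\ge c\int_{W_1}\kappa\Vert\Delta\Phi_\Theta\Vert_F^2\,d\mu$. The claim follows because $\Phi_\Theta^{-1}$ is bounded.

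Now let $\Theta$ be generic, with eigenvalues $\theta_1,\dots,\theta_n$. For each $r$ there is a $j$ with $\int_{W_r}\kappa\,d\mu_j\ge1/(4n)$. There are $n^2$ intervals, so a single $j$ works for $n$ of them. Choose points $y_1,\dots,y_n$, one in each of these intervals. In an eigenbasis of $\Theta$, the matrix $[v_j(y_1),\dots,v_j(y_n)]$ is the Cauchy matrix with entries $1/(\theta_\alpha+iy_\beta)$, multiplied on each side by a diagonal matrix. Genericity makes all three factors invertible. By compactness, its smallest singular value is bounded below, uniformly over all the choices made. Thus $\sum_\beta\Vert\Delta v_j(y_\beta)\Vert^2\ge c\Vert\Delta\Vert_F^2$. Taking each $y_\beta$ to minimise $\Vert\Delta v_j\Vert$ on its interval proves the claim.

The Cauchy--Schwarz inequality now gives the lemma for $\Vert\Delta\Vert_F\le1$. If $\Vert\Delta\Vert_F>1$, put $\Delta_0=\Delta/\Vert\Delta\Vert_F$. Apply the bound just proved to the pair $(\Theta,\Theta+\Delta_0)$, and apply \eqref{eq:monotone} to the pair $(\Theta+\Delta_0,\Theta')$. Together they give $\tr[\Delta_0(\Psi_T(\Theta)-\Psi_T(\Theta'))]\ge c$, which completes the proof.
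\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $r$ and vectors $a_1,\dots,a_N\in\R^n$. Since $\Phi_\Theta$ is bounded and the $f_{r,k}$ are orthonormal,
\[
\mathrm{var}\Big(\sum_ka_k^\top\xi_{r,k}\Big)\le C\int\Big\Vert\sum_kf_{r,k}\,a_k\Big\Vert^2d\mu=C\sum_k\Vert a_k\Vert^2 .
\]
So the Gaussian vector $X=(\xi_{r,1},\dots,\xi_{r,N})$ has a covariance matrix $\Gamma$ with $\Vert\Gamma\Vert\le C$. Each entry of $\sum_k\xi_{r,k}\xi_{r,k}^\top$ has the form $X^\top BX$, with $B$ symmetric and $\Vert B\Vert_F^2\le N$. Its variance is $2\tr[(B\Gamma)^2]\le CN$. Hence
\[
\E_\Theta\Vert\hat\Psi_T-\Psi_T(\Theta)\Vert_F^2\le C/N .
\]
By Definition \ref{def:estimator},
\[
\Vert\Psi_T(\hat\Theta_T)-\Psi_T(\Theta)\Vert_F\le2\Vert\hat\Psi_T-\Psi_T(\Theta)\Vert_F+1/T .
\]
Lemmas \ref{lem:separation} and \ref{lem:count} now give the result.
\end{proof}

Since almost every $\Theta$ is generic, Theorems \ref{thm:lower} and \ref{thm:upper} together prove Theorem \ref{thm:main}.

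\subsection{Proofs related to particular envelopes}\label{sub:corollaries}

\begin{proof}[Proof of Corollary \ref{cor:root}]
Here $s(T)=1$, so \eqref{eq:criterion} says that $\int^\infty h(\exp e^u)\,du/\log u$ converges. Substitute $u=\log\log t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mixing}]
By \eqref{eq:compare}, a mixing noise belongs to $\cN(h)$ for the envelope $h(t)=(1+t)^{-1/2}+\sup_{u\ge t/2}\Vert\gamma_I(u)\Vert$. If $l(T)=O(T^{1/2-\varepsilon})$, then $\log s(T)\ge\varepsilon\log T$ for large $T$. Condition \eqref{eq:criterion} follows, because $\int_A^{\log T}h(\exp e^u)\,du=o(\log T)$.

If no such $\varepsilon$ exists, there are $T_r\uparrow\infty$, with $T_1\ge3$, such that
\[
y_r:=\frac{\log(s(T_r)\log T_r)}{\log T_r}\longrightarrow0 .
\]
Then $h(t)=(1+t)^{-1/2}+\sup\{y_r:e^{T_r}\ge t\}$ is an envelope. At $T=T_r$, the integrand in \eqref{eq:criterion} is at least $1/\log T_r$, so \eqref{eq:criterion} fails. Theorem \ref{thm:lower} provides a mixing noise for which $l$ is not attainable.
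\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loglog}]
Up to constant factors, $h(\exp e^u)$ equals $u^{-a}$. For $a>1$, the integral in \eqref{eq:criterion} is $O(A^{1-a})$, uniformly in $T$.

For $a=1$, it is comparable to
\[
\log\frac{\log s(T)+\log\log T}{\log s(T)+\log A}.
\]
This tends to zero if $\log s(T)/\log\log T\to\infty$. If instead $\log s(T)\le M\log\log T$ along a sequence, its lower limit along that sequence is at least $\log(1+1/M)$, for every $A$.

For $a<1$, fixed $A$ and large $T$, the integral lies between
\[
\frac{c\,(\log T)^{1-a}}{\log s(T)+\log\log T}\qquad\text{and}\qquad\frac{C(\log T)^{1-a}}{\log s(T)+1},
\]
with $c$ and $C$ independent of $A$. This gives (3).
\end{proof}

\end{document}
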